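# The infinite-population Mallows-EDA needs selection pressure $2^{n+o(n)}$ to converge globally on a Mallows function

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation of Distribution Algorithms based on the Mallows model are used to optimize over permutations. Unanue, Merino and Lozano showed that, with an infinite population and 2-tournament selection, such an algorithm can be trapped even when the fitness function is itself a Mallows model. This paper determines the selection pressure at which these traps disappear. We keep their setting: an infinite population, the Kendall tau distance, exact maximum likelihood learning and a Mallows fitness function. For permutations of a sufficiently large number $n$ of elements, we prove that: a) there is an initial model whose suboptimal central permutation never changes under any sequence of tournament or truncation selections with pressures between $2$ and $2^n\exp(-O(n^{3/5}\ln n))$, and b) with pressures of at least $2^n\exp(O(\sqrt n\ln^{5/2}n))$, the same selections lead to the optimum from every non-degenerate Mallows model. The lower bound extends to all monotone rank-based operators that are not almost neutral, even when they are chosen adaptively.

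**Keywords** Estimation of Distribution Algorithms · Mallows Model · Selection Pressure · Dynamical Systems · Lower Bounds

## 1 Introduction

### 1.1 Context

An Estimation of Distribution Algorithm (EDA) repeatedly samples a probability distribution, selects good solutions and fits a new distribution to them. The Mallows-EDA [3] does this over permutations. Its model has two parameters, a central permutation and a spread parameter.

Unanue, Merino and Lozano [11] modeled the infinite-population Mallows-EDA as a dynamical system. One of their fitness functions is the *Mallows function*, which decreases with the Kendall tau distance to an optimum $\sigma^*$ and has no other local optimum. With 2-tournament selection, the algorithm converges to $\sigma^*$ from the uniform distribution. From other initial models it may fail. They derived conditions for the fixed points and computed attractive suboptimal ones for $n=5$.

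### 1.2 Motivation

A natural way to improve this convergence result is to select more strongly. Section 2.4 of [11] remarks, without proof, that other rank-based operators with the impartiality and no-degeneration properties of [4] give the same results. However, for a fixed model, a sufficiently large tournament selects $\sigma^*$ almost every time. We therefore ask how much selection pressure makes convergence independent of the initial model.

### 1.3 Contribution

We show that the answer is $2^{n+o(n)}$. All results concern the infinite-population algorithm with exact learning on a Mallows function, for sufficiently large $n$.

Theorem 1 is the lower bound. Reversing a block of about $4n^{3/5}$ elements of $\sigma^*$ gives a center that the algorithm never leaves, provided that the initial spread parameter is at least $n^{-1/5}$ and the pressure is at most $2^n\exp(-O(n^{3/5}\ln n))$. The selection may be any monotone rank-based operator that gives the better half of the population weight at least $1/2+1/n$, and it may change at every iteration. Longer blocks give traps at distance $\Omega(n^2)$ from the optimum that still resist exponential pressure.

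Theorem 2 shows that the base $2$ is optimal. Tournaments and truncations with pressure at least $2^n\exp(O(\sqrt n\ln^{5/2}n))$ converge to $\sigma^*$ from every non-degenerate Mallows model.

Hence, the dependence on the initial model found in [11] persists for every feasible tournament size, although not for all sizes.

### 1.4 Related work

The closest work is [11], and we know of no earlier bound on the pressure needed to remove its traps. For binary problems, the deterministic model of PBIL converges to the optimum of unimodal functions [6]. Akimoto and Ollivier [1] prove quantile improvement under truncation selection, which does not imply convergence to an optimum. We use their description of selection by rank weights. For Gaussian models, premature convergence under truncation selection was analyzed by Grahl, Minner and Rothlauf [7].

Our proofs borrow a discrete covariance identity of the kind studied in [2], an entropy bound on the variation of a martingale as in [8], and exponential weights resembling the duality functions of exclusion processes [9]. The versions we need are proved here.

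Section 2 defines the dynamical system. Sections 3 and 4 treat pressures below and above the threshold, and Sect. 5 concludes. Three technical propositions are proved in the appendices.

## 2 EDA based on Mallows models

### 2.1 Notation

We regard the permutations in $\Sigma_n$ as ordered lists. The Kendall tau distance $d$ counts the pairs ordered differently, and its maximum is $D=\binom n2$. The fitness is a strictly decreasing function of $d(\cdot,\sigma^*)$.

Entropy is denoted by $H$, binary entropy by $h$ and relative entropy by $\mathrm{KL}$, all with natural logarithms. Throughout, $n$ is sufficiently large and the constants in $O(\cdot)$ are absolute.

Given elements $a,b$, let $x'$ be the permutation $x$ with the positions of $a$ and $b$ exchanged. If $a$ precedes $b$ in both $x$ and $\tau$, and exactly $c$ elements lie between them in both lists, then

$$d(x',\tau)=d(x,\tau')=d(x,\tau)+1+2c. \tag{1}$$

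### 2.2 Mallows model

For $0\le\theta<\infty$ and $q=e^{-\theta}$, the model $P=\mathrm{MM}(\sigma,\theta)$ is $P(x)=q^{d(x,\sigma)}/\varphi(\theta)$. The value $\theta=\infty$ gives the degenerate distribution $1_\sigma$. For a random permutation $X$, let

$$R=d(X,\sigma),\qquad Y=d(X,\sigma^*),\qquad F(y)=P(Y\le y).$$

Label the elements so that $\sigma=(1\,2\cdots n)$, and let $V_j$ count the elements smaller than $j$ placed after $j$. Then $R=\sum_jV_j$, and $(V_1,\dots,V_n)$ determines $X$. Under $P$ the $V_j$ are independent, with $P(V_j=v)\propto q^v$ on $\{0,\dots,j-1\}$ [5]. For $\theta>0$,

$$e_j:=E[V_j]=\frac q{1-q}-\frac{jq^j}{1-q^j},\qquad \mu(\theta):=E[R]\le\frac{nq}{1-q}\le\frac n\theta. \tag{2}$$

The function $\mu=-(\ln\varphi)'$ decreases strictly from $D/2$ to $0$, and $\mu(\theta)=nq/(1-q)-O(\theta^{-2})$.

### 2.3 Mathematical modeling

A *monotone rank-based operator* is given by a non-increasing probability density $w$ on $[0,1]$, with distribution function $W$. It draws $U$ with density $w$, finds the level $y$ with $F(y-1)<U\le F(y)$, and samples $P(\cdot\mid Y=y)$. The selected distribution is therefore

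$$P^S(x)=g(Y(x))\,P(x),$$

where $g(y)$ is the average of $w$ over $[F(y-1),F(y)]$. The function $g$ is non-increasing and $E[g(Y)]=1$. We set $g(D+1)=g(D)$ and write $E^S$ for expectation under $P^S$.

**Definition 1** The *pressure* of the operator is $\sup w$. The operator is *effective* if $W(1/2)\ge1/2+1/n$.

The $k$-tournament has $w(u)=k(1-u)^{k-1}$, and $k=2$ gives Eq. (3) of [11]. The $k$-truncation has $w=k$ on $[0,1/k]$. For $k\ge2$, both are effective, have pressure $k$, and satisfy

$$W(u)\ge1-(1-u)^k,\qquad E[U]\le1/k. \tag{3}$$

Learning is by maximum likelihood, as in [11]. The new center is a *median* of $P^S$, that is, a minimizer of $\tau\mapsto E^S[d(X,\tau)]$, with ties broken arbitrarily. The new spread parameter is the one at which $\mu$ equals this minimum. Degenerate distributions are fixed. This defines the sequence $P_t=\mathrm{MM}(\sigma_t,\theta_t)$. If $\theta_0<\infty$, then $\theta_t<\infty$ as long as $\sigma_t\ne\sigma^*$, because $P^S(\sigma^*)>0$.

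For the Mallows function, the next lemma extends Lemma 4 of [11] to all these operators.

**Lemma 1** *Let $0<\theta<\infty$. If $a$ precedes $b$ in both $\sigma$ and $\sigma^*$, then $P^S(a\text{ precedes }b)>1/2$, and $a$ precedes $b$ in every median. Thus, every median is $\sigma$ or is strictly closer to $\sigma^*$. If $\theta=0$ and $g$ is not constant, then $\sigma^*$ is the only median.*

**Proof** Let $\mathcal E$ be the set of permutations in which $a$ precedes $b$. By (1), $P^S(x)\ge P^S(x')$ for $x\in\mathcal E$, strictly for $x=\sigma^*$. So $P^S(\mathcal E)>1/2$ and, for $\tau\in\mathcal E$,

$$E^S[d(X,\tau')-d(X,\tau)]=\sum_{x\in\mathcal E}\big(P^S(x)-P^S(x')\big)\big(d(x,\tau')-d(x,\tau)\big)>0.$$

For $\theta=0$, apply this argument to each pair that is consecutive in $\sigma^*$. On $\mathcal E$, the variable $Y$ takes all the values $0,\dots,D-1$, and $Y(x')=Y(x)+1$. Hence, some inequality is again strict. $\square$

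## 3 Limiting behavior below the threshold

In this section we construct the trap. Let $\bar\theta=n^{-1/5}$.

**Theorem 1** *There is a constant $C>0$ such that the following holds for all sufficiently large $n$. Let $4n^{3/5}\le m<n/2$, let $\sigma_0$ be $\sigma^*$ with its first $m$ elements reversed, and let $\bar\theta\le\theta_0<\infty$. Suppose that every iteration uses an effective monotone rank-based operator with pressure at most*

$$K_m=2^n\exp\big(-n\,h(m/n)-Cn^{3/5}\big).$$

*Then $\sigma_t=\sigma_0$, $\theta_t\ge\bar\theta$ and $P_t(\sigma^*)\le e^{-7n}$ for all $t$.*

For $m=\lceil4n^{3/5}\rceil$, we get $K_m=2^n\exp(-O(n^{3/5}\ln n))$. For $m=\lfloor\alpha n\rfloor$ with fixed $0<\alpha<1/2$, the center is at distance $(\alpha^2+o(1))D$ from $\sigma^*$, and $K_m$ is still exponential in $n$.

The proof has two parts:

- (i) Section 3.1 shows that the center cannot change while $\theta\ge\bar\theta$.
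- (ii) Section 3.2 shows that the inequality $\theta\ge\bar\theta$ is preserved.

In both parts, $P=\mathrm{MM}(\sigma_0,\theta)$ and the operator is as in the theorem. Label the elements so that $\sigma_0=(1\,2\cdots n)$, and put

$$d^*=\binom m2,\qquad A=\sum_{j\le m}V_j,\qquad B=\sum_{j>m}V_j.$$

Then $R=A+B$ and $Y=d^*-A+B$.

### 3.1 Estimation of the central permutation

**Lemma 2** *If $\theta\ge\bar\theta$, then $\sigma_0$ is the only median of $P^S$.*

**Proof** It suffices to prove that $P^S(a\text{ precedes }b)>1/2$ for all $a<b$. For $b>m$ this is Lemma 1, so let $b\le m$.

We have $\theta d^*/8\ge(1-o(1))n$ and $\theta d^*/8\ge m\ln n$. Consequently,

$$2^n\,m!\,q^{d^*/4}<1/2. \tag{4}$$

Let $G(s)=E[g(d^*-s+B)]$, which is non-decreasing and at most $2^n$. Under $P^S$, each ordering of $1,\dots,m$ with $s$ inversions has probability $q^sG(s)/\varphi_m$, where $\varphi_m\ge1$ is the normalization constant for $m$ elements. Put $s_1=\lfloor d^*/4\rfloor$. By (4), $P^S(A>s_1)<1/2$, and so

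$$G(s_1)\ge E[G(A)1_{A\le s_1}]=P^S(A\le s_1)>1/2.$$

Among the orderings with $s$ inversions, let $c(s)$ be the number with $a$ before $b$ minus the number with $b$ before $a$. Proposition 1 (Appendix A) gives $c(s)\ge0$ for $s\le d^*/2$, and $c(s_1)\ge1$. Therefore, by (4),

$$\varphi_m\big(2P^S(a\text{ precedes }b)-1\big)=\sum_sc(s)q^sG(s)\ge\tfrac12q^{d^*/4}-2^nm!\,q^{d^*/2}>0.\qquad\square$$

### 3.2 Estimation of the spread parameter

**Lemma 3** *If $\theta\ge4\bar\theta$, then $E^S[R]<\mu(\bar\theta)$.*

**Proof** By Jensen's inequality and (2),

$$e^{\theta E^S[R]/2}\le2^nE[e^{\theta R/2}]=2^n\exp\int_{\theta/2}^{\theta}\mu(s)\,ds\le4^n.$$

Thus $E^S[R]\le(n\ln2)/\bar\theta$, whereas $\mu(\bar\theta)=(1-o(1))n/\bar\theta$. $\square$

Selection increases $A$ and decreases $B$. The next lemma shows that the second effect is the larger one.

**Lemma 4** *If $\bar\theta\le\theta\le4\bar\theta$, then $E^S[R]<\mu(\theta)$.*

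**Proof** Let $\Delta_A=E^S[A]-E[A]$ and $\Delta_B=E[B]-E^S[B]$. We must show that $\Delta_A<\Delta_B$.

*Step 1: the total gain.* Conditioning on $V_1,\dots,V_{n-1}$ shows that every atom of $Y$ has mass at most $P(V_n=0)<1/2$. Hence, $F(y)\in[1/4,3/4]$ for some $y$. The function $W(u)-u$ is concave, vanishes at $0$ and $1$, and is at least $1/n$ at $1/2$. So

$$\Delta_A+\Delta_B=E[Y]-E^S[Y]=\sum_y\big(W(F(y))-F(y)\big)\ge\frac1{2n}. \tag{5}$$

*Step 2: the two separate gains.* For any function $\psi$, summation by parts gives

$$\mathrm{Cov}(V_j,\psi(V_j))=\sum_{v=0}^{j-2}\rho_j(v)\big(\psi(v+1)-\psi(v)\big),$$

where $\rho_j(v)=E[(V_j-e_j)1_{V_j>v}]$. Given $V_j>v$, the variable $V_j-v-1$ is distributed as $V_{j-v-1}$. Therefore,

$$\rho_j(v)=P(V_j=v+1)\,\frac{1-q^{j-v-1}}{1-q}\,(v+1+e_{j-v-1}-e_j).$$

In particular, $(1-q)\rho_j(v)\le(v+1)P(V_j=v+1)$. If $j>m$ and $v\le m/2$, then $q^{j-v-1}\le q^{m/2}\le\exp(-2n^{2/5})$, and (2) gives

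$$(1-q)\rho_j(v)\ge(1-1/n)\,q\,(v+1)P(V_j=v).$$

We apply these bounds to $g(Y)$ as a function of $V_j$, with the other coordinates fixed. Let $\delta=g(Y)-g(Y+1)\in[0,g(Y)]$ and $B^+=\sum_{j>m}(V_j+1)$. Summing over $j$,

$$(1-q)\Delta_A\le E[A\delta],\qquad(1-q)\Delta_B\ge(1-1/n)\,q\,E[B^+\delta]-n^2q^{m/2}. \tag{6}$$

The last term accounts for the values $V_j>m/2$. Indeed, $g(Y)$ is non-increasing in $V_j$ for $j>m$, so Chebyshev's association inequality gives $E[g(Y)1_{V_j>m/2}]\le P(V_j>m/2)\le q^{m/2}$.

*Step 3: a large deviation bound.* Let $\gamma=(1-1/n)^2$ and $\beta=1-2m/n$. Put $\kappa=\ln(1+\beta(e^\theta-1))\le\theta$ and $\lambda=\gamma q\kappa$. Since $q(e^\kappa-1)=\beta(1-q)$ and $1/n\le\theta^2$, Taylor expansion gives $e^\lambda-1=\beta(1-q)+O(\theta^3)$. Comparing with geometric variables, for $j\le m$ and $j>m$ respectively,

$$E[e^{\kappa V_j}]\le\frac{1-q}{1-qe^\kappa}=\frac1{1-\beta},\qquad E[e^{-\lambda(V_j+1)}]\le\frac{1-q}{(1-q^m)(e^\lambda-q)}=\frac{1+O(\theta^2)}{1+\beta}.$$

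By independence,

$$P(A>\gamma qB^+)\le E[e^{\kappa A-\lambda B^+}]\le\frac{e^{O(n\theta^2)}}{(1-\beta)^m(1+\beta)^{n-m}}=2^{-n}e^{nh(m/n)+O(n^{3/5})}.$$

This is the source of the base $2$. Choose $C$ so that $K_mP(A>\gamma qB^+)\le\exp(-n^{3/5})$. As $\delta\le K_m$,

$$E[A\delta]\le\gamma qE[B^+\delta]+n^2\exp(-n^{3/5}).$$

Together with (6), this gives $\Delta_A\le(1-1/n)\Delta_B+n^{-3}$. By (5), $\Delta_B\ge1/(5n)$, and hence $\Delta_A-\Delta_B\le n^{-3}-1/(5n^2)<0$. $\square$

**Proof of Theorem 1** Suppose that $\sigma_t=\sigma_0$ and $\theta_t\ge\bar\theta$. Lemma 2 gives $\sigma_{t+1}=\sigma_0$, and Lemmas 3 and 4 give $\mu(\theta_{t+1})<\mu(\bar\theta)$. This completes the induction. Finally, $P_t(\sigma^*)\le e^{-\bar\theta d^*}\le e^{-7n}$. $\square$

## 4 Limiting behavior above the threshold

In this section we show that no construction can improve the base $2$ of Theorem 1.

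**Theorem 2** *There is a constant $C'>0$ such that the following holds for all sufficiently large $n$. Suppose that every iteration uses a tournament or a truncation with pressure at least*

$$2^n\exp\big(C'\sqrt n\,\ln^{5/2}n\big).$$

*Then $P_t\to1_{\sigma^*}$ for every $\sigma_0\in\Sigma_n$ and every $0\le\theta_0<\infty$.*

We prove that the mean distance $\mu$ grows whenever a suboptimal center is kept. Since $-\ln P(X)=\theta R+\ln\varphi(\theta)$,

$$\theta\big(E^S[R]-\mu(\theta)\big)=\mathrm{KL}(P^S\|P)-\big(H(P)-H(P^S)\big). \tag{7}$$

Section 4.1 bounds the entropy loss, Sect. 4.2 bounds the relative entropy and treats large $\theta$, and Sect. 4.3 combines the bounds. In Lemmas 5–7, $P=\mathrm{MM}(\sigma,\theta)$ with $\sigma\ne\sigma^*$ and $0<\theta<\infty$, and the operator is a $k$-tournament or a $k$-truncation.

### 4.1 Entropy of the selected distribution

**Lemma 5** *If $\sigma$ is a median of $P^S$, then $P^S(\sigma^*)\le1/2$ and*

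$$H(P)-H(P^S)\le n\ln2+O(\sqrt n\ln^{5/2}n).$$

**Proof** Some element $a$ immediately precedes an element $b$ in $\sigma$ but follows it in $\sigma^*$. Let $\mathcal E$ be the event that $a$ precedes $b$. Exchanging $a$ and $b$ in $\sigma$ cannot reduce the mean distance, so $P^S(\mathcal E^c)\le P^S(\mathcal E)$. In particular, $P^S(\sigma^*)\le1/2$.

If $\theta>2$, then $H(P)\le nh(q)/(1-q)<n\ln2$, because geometric distributions maximize entropy under a bound on the mean. So let $\theta\le2$.

For $x\in\mathcal E$, Eq. (1) gives $P(x')=qP(x)$ and $Y(x')\le Y(x)-1$. Hence,

$$qE[1_{\mathcal E}\,g(Y-1)]\le P^S(\mathcal E^c)\le P^S(\mathcal E),\qquad E[1_{\mathcal E^c}\,g(Y+1)]\ge qP^S(\mathcal E)\ge qP^S(\mathcal E^c). \tag{8}$$

Consider the following two choices of a pair of measures $(Q_0,Q_1)$:

$$\big(P\,g(Y)1_{\mathcal E},\ P\,g(Y-1)1_{\mathcal E}\big)\qquad\text{and}\qquad\big(P\,g(Y+1)1_{\mathcal E^c},\ P\,g(Y)1_{\mathcal E^c}\big).$$

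An adjacent swap of a pair other than $\{a,b\}$ preserves $\mathcal E$, changes $Y$ by one and multiplies $P$ by at least $q$. Thus, both choices satisfy condition (i) of Proposition 3 (Appendix C), and (8) is condition (ii). That proposition gives the required entropy bound for both $P^S(\cdot\mid\mathcal E)$ and $P^S(\cdot\mid\mathcal E^c)$. Concavity of entropy gives it for $P^S$. $\square$

### 4.2 Effect of a large pressure

**Lemma 6** *If $\theta\le\ln(8n)$ and $P^S(\sigma^*)\le1/2$, then $\mathrm{KL}(P^S\|P)\ge\ln k-O(\ln n)$.*

**Proof** By (3), $W(1/k)>1/2\ge W(F(0))$, so $F(0)<1/k$. Each permutation at level $y\ge1$ has a neighbor at level $y-1$, and every permutation has $n-1$ neighbors. Therefore, $F(y)\le ne^\theta F(y-1)\le8n^2F(y-1)$.

The selected level thus satisfies $F(Y)\le1/k+8n^2U$, and (3) gives $E^S[F(Y)]\le9n^2/k$. As $Y$ takes $D+1$ values, Jensen's inequality yields

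$$\mathrm{KL}(P^S\|P)=\sum_yP^S(Y=y)\ln\frac{P^S(Y=y)}{P(Y=y)}\ge-\ln(D+1)-\ln\frac{9n^2}k.\qquad\square$$

**Lemma 7** *If $\theta\ge\ln(8n)$ and $k\ge16n$, then $E^S[R]\ge2\mu(\theta)$.*

**Proof** Here $8nq\le1$, $\varphi(\theta)\le(1-q)^{-n}\le2$ and $\mu(\theta)\le2nq$. Some neighbor of $\sigma$ is fitter than $\sigma$, and its probability is at least $q/2$. By (3),

$$E^S[R]\ge P^S\big(Y<d(\sigma,\sigma^*)\big)\ge W(q/2)\ge1-e^{-8nq}\ge4nq.\qquad\square$$

### 4.3 Convergence behavior of the algorithm

**Proof of Theorem 2** Suppose that $\sigma_{t+1}=\sigma_t\ne\sigma^*$. By Lemma 1, $\theta_t>0$. We claim that

$$\mu(\theta_{t+1})\ge(1+1/n)\,\mu(\theta_t). \tag{9}$$

For $\theta_t\ge\ln(8n)$, this follows from Lemma 7. Otherwise, Lemmas 5 and 6 show that the right-hand side of (7) is at least $1$ when $C'$ is large enough. Then (9) follows from $1/\theta_t\ge\mu(\theta_t)/n$.

Since $0<\mu(\theta_t)\le D/2$, a suboptimal center cannot be kept forever. By Lemma 1, each change brings it closer to $\sigma^*$. So the center reaches $\sigma^*$ and stays there. From then on, $R=Y$ and $F(0)\ge1/n!$, and (3) gives

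$$\mu(\theta_{t+1})=\sum_{y\ge0}\big(1-W(F(y))\big)\le\sum_{y\ge0}(1-F(y))^2\le(1-1/n!)\,\mu(\theta_t).$$

Thus $\mu(\theta_t)\to0$. $\square$

**Corollary 1** *Let $k^*(n)$ be the least integer $k^*\ge2$ such that every constant tournament size $k\ge k^*$ gives convergence to $1_{\sigma^*}$ from every non-degenerate Mallows model. Then*

$$-O(n^{3/5}\ln n)\le\ln k^*(n)-n\ln2\le O(\sqrt n\ln^{5/2}n).$$

*Moreover, for $m$ and $\sigma_0$ as in Theorem 1, every size $16n\le k\le K_m$ has a non-degenerate fixed point centered at $\sigma_0$. Both statements also hold for truncation.*

**Proof** The bounds follow from Theorems 1 and 2. For the center $\sigma_0$, the continuous function $\theta\mapsto E^S[R]-\mu(\theta)$ is negative at $\bar\theta$ by Lemma 4 and positive at $\ln(8n)$ by Lemma 7. By Lemma 2, a zero between these values gives a fixed point. $\square$

**Table 1** Behavior of the infinite-population EDA with $k$-tournament or $k$-truncation on a Mallows function, for large $n$

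| Section | Pressure | Initial model | Behavior |
|---|---|---|---|
| 3 | $2\le k\le K_m$ | First $m$ elements of $\sigma^*$ reversed, $4n^{3/5}\le m<n/2$, $\theta_0\ge n^{-1/5}$ | The center never changes |
| 4 | $k\ge2^n\exp(C'\sqrt n\ln^{5/2}n)$ | Any non-degenerate Mallows model | Convergence to $1_{\sigma^*}$ |

## 5 Conclusions and future work

On a Mallows function, stronger tournament or truncation selection makes the infinite-population Mallows-EDA globally convergent only at pressure $2^{n+o(n)}$. A practical guarantee of this kind therefore requires another change to the algorithm, for example in how the spread parameter is estimated.

The lower-order terms in Corollary 1 do not match, and we have not shown that convergence is monotone in $k$ between the two bounds. Our results also do not cover finite populations or approximate estimators of the center. It would be interesting to find the corresponding threshold for the Generalized Mallows model, which has a separate spread parameter for each $V_j$.

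## Appendix A

This appendix proves the counting property used in Lemma 2. The case $b=a+1$ is closely related to the unimodality stated in Appendix B of [11].

**Proposition 1** *For large $m$ and $1\le a<b\le m$, we have $c(s)\ge0$ for $s\le d^*/2$, and $c(\lfloor d^*/4\rfloor)\ge1$.*

**Proof** Write $[j]=1+z+\dots+z^{j-1}$, $[j]!=[1]\cdots[j]$ and $l=b-a+1$. Rearranging $a,\dots,b$ among their positions does not change the number of inversions with other elements. So everything except their relative order contributes the factor $[m]!/[l]!$ to the inversion generating function. The order of the $l-2$ middle elements contributes $[l-2]!$.

Suppose that $a$ precedes $b$, with $i_1$ middle elements before $a$ and $i_2$ after $b$. This adds $i_1+i_2$ inversions, and each pair with $i_1+i_2\le l-2$ occurs once. Reversal gives the case in which $b$ precedes $a$. Hence,

$$\sum_sc(s)z^s=\prod_{\substack{j\le m\\ j\ne l-1,\,l}}[j]\ \cdot\ \sum_{i=0}^{l-2}(i+1)\big(z^i-z^{2l-3-i}\big).$$

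The product has degree $N=d^*-2l+3$. Its coefficients $u(0),\dots,u(N)$ are symmetric and log-concave, since convolution preserves log-concavity of positive finite sequences [10]. Extend $u$ by zero. For $s\le d^*/2$, the index $s-i$ is at least as close to $N/2$ as $s-2l+3+i$. So each $i$ contributes a non-negative integer to $c(s)$.

For $s=\lfloor d^*/4\rfloor$, the term $i=l-2$ is a positive multiple of $u(v)-u(v-1)$, where $v=s-l+2\ge1$. If it vanished, $u$ would be constant and maximal on $[v-1,N-v+1]$, which contains at least $d^*/2$ integers. The largest normalized coefficient would then be $O(m^{-2})$. However, the normalized coefficients form the law of a sum of independent uniform variables with variance at most $m^3$. By Chebyshev's inequality, the largest one is $\Omega(m^{-3/2})$, a contradiction. $\square$

## Appendix B

This appendix gives a one-dimensional entropy bound. Fix $q=e^{-\theta}\in(0,1)$. For $r\in[0,1]$, let $Z_{\ell,r}$ be the variable on $\{0,\dots,\ell-1\}$ with

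$$\Pr(Z_{\ell,r}\ge s)=r^s\Pr(V_\ell\ge s),$$

where $0^0=1$.

**Proposition 2** *If $r\in[0,1]$ is random and $E[r]\ge q$, then the average of $H(Z_{\ell,r})$ over $r$ is at least $H(V_\ell)-\ln2$.*

**Proof** Let $\Gamma(t)=h(t)/(1-t)$, so that $\Gamma'(t)=-\ln t/(1-t)^2$. For $t=e^{-\lambda}$,

$$t\,\Gamma'(t)=\frac{\lambda}{4\sinh^2(\lambda/2)}\le\frac1\lambda. \tag{10}$$

The left-hand side increases with $t$, so $\Gamma(t)-\Gamma(rt)$ is non-decreasing in $t$.

The ratios $t_s=\Pr(V_\ell>s)/\Pr(V_\ell\ge s)=1-(1-q)/(1-q^{\ell-s})$ decrease with $s$ and are at most $q$. For fixed $r$, the corresponding ratios of $Z=Z_{\ell,r}$ are $rt_s$. The chain rule gives $H(V_\ell)=E[\Gamma(t_{V_\ell})]$ and $H(Z)=E[\Gamma(rt_Z)]$. As $Z$ is stochastically smaller than $V_\ell$,

$$H(Z)\ge E[\Gamma(rt_{V_\ell})]\ge H(V_\ell)-\Gamma(q)+\Gamma(qr).$$

It remains to show that $E[\Gamma(qr)]\ge\Gamma(q)-\ln2$. The series $\ln2-h(t)=\sum_{i\ge1}(1-2t)^{2i}/(2i(2i-1))$ gives the standard bounds

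$$4t(1-t)\ln2\le h(t)\le\ln2-\tfrac12(1-2t)^2. \tag{11}$$

Let $\hat\Gamma(t)$ equal $4t\ln2$ on $[0,1/2]$ and $\Gamma(t)$ on $[1/2,1)$. By (11), $\hat\Gamma\le\Gamma$. The values and derivatives of the two pieces agree at $1/2$, and

$$\Gamma''(t)=\frac{2t\ln(1/t)-(1-t)}{t(1-t)^3}\ge0\qquad(t\ge1/2).$$

So $\hat\Gamma$ is convex and increasing, and $E[\Gamma(qr)]\ge\hat\Gamma(q^2)$.

If $q^2\ge1/2$, integrating (10) over $\lambda\in[\theta,2\theta]$ gives $\Gamma(q)-\hat\Gamma(q^2)\le\ln2$. Otherwise $q\ln2<1/2$, and (11) gives

$$h(q)\le\big(1-q(1-2q)^2\big)\ln2=(1-q)(1+4q^2)\ln2.$$

Dividing by $1-q$ gives the same conclusion. $\square$

## Appendix C

This appendix proves the entropy inequality used in Lemma 5. The total mass of a measure $Q$ is denoted by $|Q|$.

**Proposition 3** *Let $0<\theta\le2$, $q=e^{-\theta}$, and let $a,b$ be two elements. Let $0\le Q_0\le Q_1$ be non-zero measures on $\Sigma_n$ such that:*

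- *(i) $Q_1(z)\ge qQ_0(x)$ whenever $x$ and $z$ differ by an adjacent swap of a pair other than $\{a,b\}$;*
- *(ii) $|Q_0|\ge q|Q_1|$.*

*Then, for both $Q=Q_0$ and $Q=Q_1$ and any center $\sigma$,*

$$H(Q/|Q|)\ge H(\mathrm{MM}(\sigma,\theta))-n\ln2-O(\sqrt n\ln^{5/2}n).$$

**Proof** We reveal the permutation from left to right and bound the conditional entropy of each element. Normalize so that $|Q_1|=1$, which gives $|Q|\ge e^{-2}$. For a prefix $u$, let $Q_i(u)$ be the mass of the permutations beginning with $u$, and let $u^-$ be $u$ without its last element. Put $r(u)=Q_0(u)/Q_1(u)$, with $0/0=0$.

Along the prefixes, $r$ is a martingale under $Q_1$. Under $Q_0/|Q_0|$ it is a submartingale, because its conditional mean after $u$ is $E_{Q_1}[r(uc)^2\mid u]/r(u)\ge r(u)$, where $c$ is the next element. In both cases, by (ii), its mean is at least $q$ at every length.

*Step 1: the ratio $r$ varies little.* Let $\xi(v)=Q_1(v)\,|r(v)-r(v^-)|$ and $\eta=1-|Q_0|\le\theta$. If $\eta=0$, then $\xi=0$. Otherwise, let $\nu=(Q_1-Q_0)/\eta$, so that

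$$\xi(uc)=\eta\,\nu(u)\,\big|\nu(c\mid u)-Q_1(c\mid u)\big|.$$

Pinsker's inequality, the Cauchy–Schwarz inequality and the chain rule give, summing over all non-empty prefixes,

$$\sum_v\xi(v)\le\eta\sqrt{2n\,\mathrm{KL}(\nu\|Q_1)}\le\eta\sqrt{2n\ln(1/\eta)}.$$

Let $L=\min\{n,\lceil2\ln n/\theta\rceil\}$, and let $\Xi(u)$ be the sum of $\xi(v)$ over the extensions $v$ of $u$ by between $1$ and $L$ elements. Then

$$\sum_u\Xi(u)\le L\eta\sqrt{2n\ln(1/\eta)}=O(\sqrt n\ln^{3/2}n). \tag{12}$$

For $\eta\ge n^{-2}$, this uses $L\eta\le2\ln n+2$. For smaller $\eta$, it uses $L\le n$ and $\eta\ln(1/\eta)\le1$.

*Step 2: the next element is spread out.* Fix a prefix $u$ with $Q(u)>0$ that leaves $j\ge1$ elements, and let $\ell=\min\{j,L\}$. Let $T$ be a set of $s<\ell$ remaining elements that contains neither $a$ nor $b$. Let $X_1,X_2,\dots$ be the elements following $u$ under $Q(\cdot\mid u)$. We claim that

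$$Q(X_1\notin T\mid u)\ge\Pr(Z_{\ell,r(u)}\ge s)-3\,\Xi(u)/Q(u). \tag{13}$$

Put $r_p=r(uX_1\cdots X_p)$ and, with expectations under $Q(\cdot\mid u)$,

$$\omega_p=\prod_{i\le p,\ X_i\in T}qr_i\in[0,1],\qquad\alpha_p=E[\omega_{p-1}1_{X_p\notin T}].$$

In $\alpha_p-\alpha_{p+1}$, the outcomes with $X_p,X_{p+1}\notin T$ cancel. Hence, for $1\le p<\ell$,

$$Q(u)(\alpha_p-\alpha_{p+1})=\sum_v\omega_{p-1}(v)\sum_{c\in T,\ e\notin T}\big[Q(vec)-q\,r(vc)\,Q(vce)\big].$$

Here $v$ extends $u$ by $p-1$ elements, and $c,e$ are elements not in $v$. By (i), $Q_1(vec)\ge qQ_0(vce)$. We bound the bracket in each case.

- If $Q=Q_1$, it is at least $qQ_1(vce)\big(r(vce)-r(vc)\big)\ge-\xi(vce)$.
- If $Q=Q_0$, it is at least $qQ_0(vce)\big(r(vec)-r(vc)\big)$. Since $qQ_0(vce)\le\min\{Q_1(vec),Q_1(vce)\}$, this is at least
$$-\xi(vec)-Q_1(vec)\,|r(ve)-r(v)|-Q_1(vce)\,|r(vc)-r(v)|.$$

After summing over $c,e,v$ and $p$, each value of $\xi$ is charged at most three times. Thus,

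$$\alpha_p\le\alpha_1+3\,\Xi(u)/Q(u)\qquad(1\le p\le\ell). \tag{14}$$

Let $N_p=|\{i\le p:X_i\in T\}|$ and $\Pi_p=\prod_{i\le p,\,X_i\in T}r_i$. The process $M_p=\Pi_p\,r_p^{\,s-N_p}$ satisfies $M_{p+1}=\Pi_p\,r_{p+1}^{\,s-N_p}$, whether or not $X_{p+1}\in T$. By Jensen's inequality it is a submartingale, so $E[\Pi_\ell]\ge E[M_\ell]\ge r(u)^s$.

At least $\ell-s$ of $X_1,\dots,X_\ell$ lie outside $T$. At their positions, $p-1-N_{p-1}$ takes the successive values $0,1,2,\dots$. Therefore,

$$\sum_{p=1}^{\ell}q^{-(p-1)}\alpha_p\ge E[\Pi_\ell]\sum_{i=0}^{\ell-s-1}q^{-i}\ge r(u)^s\,\Pr(V_\ell\ge s)\sum_{i=0}^{\ell-1}q^{-i}.$$

Combining this with (14) proves (13).

*Step 3: from tails to entropy.* Let $\pi_0\ge\dots\ge\pi_{n-1}$ be the values $Q(X_1=c\mid u)$ for $c\ne a,b$, padded with zeros. Let

$$\varepsilon(u)=3\,\Xi(u)/Q(u)+Q(X_1\in\{a,b\}\mid u).$$

Applying (13) to the most likely elements gives $\sum_{i\ge s}\pi_i\ge\Pr(Z\ge s)-\varepsilon(u)$ for all $s$, where $Z=Z_{\ell,r(u)}$. The numbers $\lambda_i=-\ln\max\{\pi_i,n^{-2}\}$ are non-decreasing, lie in $[0,2\ln n]$ and satisfy $\sum_ie^{-\lambda_i}\le1+1/n$. By summation by parts and Gibbs' inequality,

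$$H(X_1\mid u)\ge\sum_i\pi_i\lambda_i\ge E[\lambda_Z]-2\varepsilon(u)\ln n\ge H(Z)-\frac1n-2\varepsilon(u)\ln n.$$

Now sum over all proper prefixes $u$ with weights $Q(u)/|Q|$. The left-hand sides add up to $H(Q/|Q|)$. The terms $\varepsilon(u)$ add up to $O(\sqrt n\ln^{3/2}n)$, by (12) and because $a$ and $b$ each appear once. By Proposition 2, the terms $H(Z)$ for a given $j$ add up to at least $H(V_\ell)-\ln2$.

Finally, if $\ell<j$, then $\Pr(V_j\ge\ell)\le q^\ell\le n^{-2}$, and $V_j$ conditioned on $V_j<\ell$ is distributed as $V_\ell$. So $H(V_\ell)\ge H(V_j)-O(n^{-2}\ln n)$. Since $\sum_jH(V_j)=H(\mathrm{MM}(\sigma,\theta))$, the result follows. $\square$
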